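# MINIMAX PREDICTION RATES OF FIXED-KNOT SPLINES FOR PARTIALLY LINEAR ADDITIVE MULTIPLE-INDEX MODELS

Claude

*Autonomous unpublished manuscript*

**Abstract:** Yu and Ruppert (2004) removed compactness from the theory of penalized splines for single-index models by assuming a Gram matrix that is nonsingular in every direction. With several indices, that matrix degenerates wherever two directions merge. We determine what this costs when the mean is a sum of $r$ spline ridge functions of degree $p\ge1$ and a linear term. The errors are normal. The index covariates are bounded, have dimension at least two, and have a bounded density that is bounded below on a ball whose interior meets every knot hyperplane. The linear covariates are bounded and nondegenerate. For fixed $r$, $p$ and knots, the minimax in-sample squared error has order $1/n$ if $r\le p/2+1$, order $(\log\log n)/n$ if $p/2+1<r\le p+1$, and order $(\log n)/n$ if $r\ge p+2$. Least squares attains these rates with unrestricted coefficients, and bounding the coefficients does not improve them. At a fixed parameter with nonparallel directions and nonpolynomial links, the directions are estimated at the root-n rate for every $r$.

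*Key words and phrases:* Iterated logarithm, minimax rate, penalized spline, phase transition, projection pursuit.

## 1. Introduction

We study the partially linear additive multiple-index model

$$y_i=\sum_{j=1}^r\eta_{0j}(\alpha_{0j}^{\mathsf T}x_i)+\beta_0^{\mathsf T}z_i+\epsilon_i,\qquad i=1,\dots,n,\tag{1}$$

in which

(i) the pairs $(x_i,z_i)\in\mathbf R^d\times\mathbf R^{d_z}$ are independent copies of $(x,z)$, with $d\ge2$ and $d_z\ge0$;

(ii) the unit vectors $\alpha_{0j}$, the vector $\beta_0$ and the links $\eta_{0j}$ are unknown, and each link is a spline of degree $p\ge1$ with given knots;

(iii) the errors are independent $N(0,\sigma^2)$ variables, $\sigma>0$, independent of the covariates.

This is projection pursuit regression (Friedman and Stuetzle (1981)) with the fixed-knot links of Yu and Ruppert (2002).

For $r=1$, Yu and Ruppert (2004) let the linear coefficients range over a whole Euclidean space. They eliminate these coefficients by ridge regression, which leaves a problem on a compact set of directions. Their Assumption 2′ requires the limiting Gram matrix to be positive definite at every direction, and they name multiple-index models as an immediate extension. For $r\ge2$, however, no design satisfies that requirement, because basis functions coincide when $\alpha_1=\alpha_2$. We therefore ask for how many indices the root-n rate holds uniformly over the parameter space, and what replaces it beyond that number.

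Standard entropy arguments bound the squared error by a multiple of $(\log n)/n$; see, for example, Györfi, Kohler, Krzyżak and Walk (2002). They do not tell us when the logarithm is needed. Fukumizu (2003) obtains a $\log n$ lower bound for the likelihood ratio of a neural network with two redundant units. That result concerns one statistic and does not bound the risk of all estimators. The minimax results of Klusowski and Barron (2017) and Parhi and Nowak (2023) concern norm-constrained classes with no fixed number of ridge terms.

The closest work is by Shen, Han and Han (2022), which builds on Gao, Han and Zhang (2020). For univariate splines of degree $p$ with free simple knots, they find the rate $(\log\log n)/n$ for one to $p+1$ knots and $(\log n)/n$ for more. Their iterated logarithm is tied to the ends of the design interval.

We find two transitions in model (1). The second, at $r=p+2$, is the multivariate counterpart of theirs. The first, after $r=p/2+1$, appears to be new. It separates the exact parametric rate from an iterated logarithm caused by merging directions, with every knot hyperplane passing through the interior of the design. Neither transition is caused by the lack of compactness.

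Two devices in the proof have precedents in the theory of finite mixtures: grouping nearby atoms into a tree (Heinrich and Kahn (2018)), and controlling them through moments and polynomial interpolation (Wu and Yang (2020)). The interpolation step is also related to the stability of the B-spline basis (de Boor (2001)). Here the atoms are hyperplanes, which can cross one another.

Section 2 states the results. Sections 3 and 4 contain the proofs.

## 2. Model and Main Results

### 2.1. Model and estimators

Fix knots $\kappa_1<\dots<\kappa_K$, $K\ge1$, and write

$$\eta_j(u)=\sum_{k=0}^p\delta_{jk}u^k+\sum_{k=1}^K\delta_{j,p+k}(u-\kappa_k)_+^p .$$

We call the $\delta_{j,p+k}$ the knot coefficients. Let $\theta=(\alpha_1,\dots,\alpha_r,\beta,\delta)$, and let $m_\theta(x,z)$ be the corresponding mean function. In the parameter space $\Theta$, the $\alpha_j$ are unit vectors and $(\beta,\delta)$ is unrestricted. For $b>0$, let $\Theta_b$ be the compact subset on which all entries of $(\beta,\delta)$ lie in $[-b,b]$.

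For $\lambda_n\ge0$ and a positive semi-definite matrix $\mathbf D$, put

$$Q_{n,\lambda_n}(\theta)=n^{-1}\sum_{i=1}^n\{y_i-m_\theta(x_i,z_i)\}^2+\lambda_n\delta^{\mathsf T}\mathbf D\delta .$$

We do not assume that the infimum is attained. A penalized least squares estimator is any measurable $\hat\theta$ such that

$$Q_{n,\lambda_n}(\hat\theta)\le\inf_\Theta Q_{n,\lambda_n}+n^{-1}.\tag{2}$$

One can always be selected from a countable dense subset of $\Theta$. We write $\|g\|_n^2=n^{-1}\sum_i g(x_i,z_i)^2$.

### 2.2. Main results

**Assumption 1.** *The vectors $x$ and $z$ are bounded. The vector $x$ has a bounded density that is bounded away from zero on the unit ball, and $\bar\kappa=\max_k|\kappa_k|<1$. If $d_z>0$, then $E\{\mathrm{Var}(z\mid x)\}$ is positive definite.*

For $r=1$, this makes the population Gram matrix positive definite in every direction. Define

$$\gamma_n=\begin{cases}1,& r\le p/2+1,\\ \log\log n,& p/2+1<r\le p+1,\\ \log n,& r\ge p+2.\end{cases}$$

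**Theorem 1.** *Suppose that model (1) and Assumption 1 hold.*

*(a) For all $n\ge16$, $\lambda_n\ge0$ and $\theta_0\in\Theta$, every estimator satisfying (2) obeys*

$$E_{\theta_0}\|m_{\hat\theta}-m_{\theta_0}\|_n^2\le C\Big(\frac{\gamma_n}{n}+\lambda_n\delta_0^{\mathsf T}\mathbf D\delta_0\Big).$$

*(b) For every $b>0$ and all large $n$, with the infimum taken over all estimators,*

$$\inf_{\tilde m}\sup_{\theta_0\in\Theta_b}E_{\theta_0}\|\tilde m-m_{\theta_0}\|_n^2\ge c\,\frac{\gamma_n}{n}.$$

*The positive constants depend only on $r$, $p$, $\sigma$, the knots, the law of $(x,z)$ and, in (b), on $b$.*

Thus $\gamma_n/n$ is the minimax rate on both $\Theta$ and $\Theta_b$. It is attained on $\Theta$ with $\lambda_n=0$, and on $\Theta_b$ with fixed $\mathbf D$ and any $\lambda_n=O(\gamma_n/n)$. For the usual degrees the rates are as follows.

| Spline | $1/n$ | $(\log\log n)/n$ | $(\log n)/n$ |
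|---|---|---|---|
| linear | $r=1$ | $r=2$ | $r\ge3$ |
| quadratic | $r=1,2$ | $r=3$ | $r\ge4$ |
| cubic | $r=1,2$ | $r=3,4$ | $r\ge5$ |

The thresholds come from a count. It takes $p+2$ nearly coincident knot hyperplanes to build a function concentrated on a thin slab. If $r\ge p+2$, the fit can build one at polynomially many locations. If $r\le p+1$, the error $m_\theta-m_{\theta_0}$ must use a true hyperplane. This fixes the location of the slab but leaves about $\log n$ possible widths. If $2r=p+2$, only one width turns out to be available, and if $2r<p+2$ there is none.

The proof uses (2) only to compare $\hat\theta$ with $\theta_0$. It is also unchanged if each index has its own unknown knots in $[-\bar\kappa,\bar\kappa]$, separated by a fixed gap. Hence the same three rates hold for networks $\sum_{j\le r}c_j(\alpha_j^{\mathsf T}x-\kappa_j)_+^p$ with unknown $|\kappa_j|\le\bar\kappa<1$. With these biases, ReLU networks with one, two and three units have three different minimax rates.

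The logarithms disappear at a fixed nondegenerate parameter.

**Theorem 2.** *Suppose that model (1) and Assumption 1 hold, that $\alpha_{0j}\ne\pm\alpha_{0k}$ for $j\ne k$, and that every true link has a nonzero knot coefficient. Let $\delta^{\mathsf T}\mathbf D\delta$ be the sum of squares of the knot coefficients, and let $\lambda_n=O(n^{-1/2})$. Then, for every $r$, both $\|m_{\hat\theta}-m_{\theta_0}\|_n$ and $|\hat\beta-\beta_0|$ are $O_p(n^{-1/2})$. After relabeling and changes of sign, so is each $|\hat\alpha_j-\alpha_{0j}|$.*

## 3. Proof of Theorem 1

The letters $c$ and $C$ denote positive constants of the kind allowed in the theorem. Let $\mu$ be the law of $x$, $\mu_n$ its empirical law, and $\|\cdot\|$ the $L^2(\mu)$ norm. Let $\mathcal X$ be a closed ball about the origin, of radius $R\ge1$, that contains the support of $\mu$. Put $N=2rK$ and $\omega=(1-\bar\kappa)/2$.

A *hyperplane* is a function $\ell(x)=\alpha^{\mathsf T}x-\kappa$ with $|\alpha|=1$ and $|\kappa|\le\bar\kappa$, identified with $-\ell$. Define

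$$\mathrm{dist}(\ell,\ell')=\min_\pm\sup_{\mathcal X}|\ell\pm\ell'|,\qquad S(\ell,s)=\{x\in\mathcal X:|\ell(x)|\le s\}.$$

For $0<s\le1$, both the volume and the probability of the convex slab $S(\ell,s)$ lie between $cs$ and $Cs$.

### (1) Proof of the upper bound.

Every difference $H=m_\theta-m_{\theta_0}$ equals $h(x)+(\beta-\beta_0)^{\mathsf T}z$, where

$$h=P+\sum_{j\in I}c_j(\ell_j)_+^p .\tag{3}$$

Here $P$ is a polynomial of degree at most $p$, and the $\ell_j$ are at most $N$ distinct hyperplanes. We keep hyperplanes whose coefficient is zero. Reversing the sign of $\ell_j$ changes only $P$ and possibly the sign of $c_j$.

We use two standard inequalities. The first is due to Brudnyi and Ganzburg (1973). If $V\subset\mathbf R^k$ is a convex body, $E\subset V$ has positive volume $|E|$, and $\deg P\le p$, then

$$\sup_V|P|\le(4k|V|/|E|)^p\sup_E|P|.\tag{4}$$

In particular, if $|E|\ge c|V|$, then $|P|\ge c'\sup_V|P|$ on at least half of $E$.

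For the second, condition on the design. Let $\mathcal G$ be part of a fixed VC-subgraph class, and suppose that every $g\in\mathcal G$ satisfies $\|g\|_n\le\xi$ and $|g|\le\Lambda$ at the design points. Its covering number at radius $u$ is at most $(1+C\|\Lambda\|_n/u)^C$ (van der Vaart and Wellner (1996), Theorem 2.6.7). For independent, centered, uniformly sub-Gaussian $e_i$, Dudley's inequality (Vershynin (2018), Theorem 8.1.6) then gives, for $y\ge0$,

$$\Pr\Big[\sup_{\mathcal G}\Big|\frac1n\sum_ie_ig(x_i,z_i)\Big|>\frac{C\xi}{\sqrt n}\Big\{\sqrt{\log(2+\|\Lambda\|_n/\xi)}+y\Big\}\Big]\le2e^{-y^2}.\tag{5}$$

The choice $\Lambda=\sqrt n\,\xi$ is always allowed. If the sum runs over a subset of the observations, $\Lambda$ need only dominate on that subset.

The subgraphs and level sets of the functions $h$ and $H$ are Boolean combinations of boundedly many polynomial inequalities of bounded degree. They therefore form VC classes. The same holds with $E(z\mid x)$ in place of $z$.

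There are four steps: (i) group the hyperplanes into clusters; (ii) bound $h$ pointwise; (iii) transfer the bound to the sample; (iv) bound the risk.

**(i) Clusters.** For $\ell=\alpha^{\mathsf T}x-\kappa$, let $\Delta(\ell)$ be the disc $\{y:\ell(y)=0,\ |y-\kappa\alpha|\le\omega\}$. Let $\ell'=\alpha'^{\mathsf T}x-\kappa'$ be oriented so that $\alpha'^{\mathsf T}\alpha\ge0$, and let $\alpha^\perp$ be the part of $\alpha'$ orthogonal to $\alpha$. We have $|\alpha'-\alpha|\le2|\alpha^\perp|$ and $|\kappa-\kappa'|\le|\kappa\alpha'^{\mathsf T}\alpha-\kappa'|+|\alpha^\perp|$. Hence

$$\sup_{\Delta(\ell)}|\ell'|=\omega|\alpha^\perp|+|\kappa\alpha'^{\mathsf T}\alpha-\kappa'|\ge c\,\mathrm{dist}(\ell,\ell').$$

By (4) with degree one, we can fix $q\in(0,1/4]$ such that, for any $\ell$ and any $N$ or fewer other hyperplanes $\ell_j$, the inequalities

$$|\ell_j(y)|>4q\,\mathrm{dist}(\ell_j,\ell)\tag{6}$$

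hold simultaneously on at least half of $\Delta(\ell)$.

Next fix $\rho\in(0,\omega]$, smaller than every gap between knots. Take it so small that any $N$ slabs $S(\ell,\rho)$ cover at most half of the unit ball.

For nonempty $B\subset I$, let $w_B$ be the diameter of $B$. Put $s_B=\min\{\rho,\mathrm{dist}(B,I\setminus B)\}$, with $s_I=\rho$. Call $B$ a *cluster* if $w_B\le qs_B$. Singletons are clusters. A cluster contains at most one hyperplane from each of the $2r$ true and fitted indices. Call a cluster *large* if it has at least $p+2$ members, and *small* otherwise.

Two clusters are nested or disjoint. Otherwise $s_{B'}\le w_B\le qs_B\le qw_{B'}\le q^2s_{B'}$, which is impossible. So the clusters form a forest. Its *roots* are the maximal clusters, and every cluster other than a singleton is partitioned by its *children*.

**Lemma 1.** *If $B$ is a root, then $s_B\ge c$. If $B$ is a child of $A$, then $cw_A\le s_B\le w_A$.*

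*Proof.* The last inequality is clear, and we may assume $s_B<\rho$. Add to $B$ a nearest outside hyperplane, which gives a set of diameter at most $2s_B$. Continue to do so while the current set $B'$ is not a cluster and $s_{B'}<\rho$. Each further step multiplies the diameter by at most $1+1/q$.

We stop at a set $B'\supsetneq B$ with $w_{B'}\le Cs_B$ that either is a cluster or satisfies $w_{B'}>q\rho$. For a root, only the second alternative can occur. For a child of $A$, either alternative gives $w_{B'}\ge w_A$. ∎

**(ii) Pointwise bounds.** A root has diameter at most $\rho/4$, so we can orient its members to make $\mathrm{dist}(\ell_j,\ell_k)=\sup_{\mathcal X}|\ell_j-\ell_k|$. For each cluster $B$ choose any member $\ell_B$, and put

$$h_B=\sum_{j\in B}c_j(\ell_j)_+^p,\qquad\pi_B=\sum_{j\in B}c_j\ell_j^p,\qquad M_B=\sup_{S(\ell_B,s_B)}|\pi_B|.$$

The function $v_B=h_B-\pi_B1(\ell_B>0)$ vanishes on $\mathcal X\setminus S(\ell_B,w_B)$. For a root $A$, Lemma 1 and (4) give $\sup_{\mathcal X}|\pi_A|\le CM_A$.

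**Lemma 2.** *For each cluster $B$, we have $|h|\ge cM_B$ on a subset of $S(\ell_B,s_B)$ of probability at least $cs_B$. There is also a number $M_0\ge0$ such that $|h|\ge cM_0$ on a set of probability at least $c$, and $\sup_{\mathcal X}|P|\le M_0+C\sum_{\rm roots}M_A$.*

*Proof.* Write $s=s_B$, and let $\alpha$ be the normal of $\ell_B$. By (6), there is a set $\Delta'$, filling a fraction at least $2^{-N-1}$ of $\Delta(\ell_B)$, on which each $\ell_j$ with $j\notin B$ has constant sign and modulus above $4qs$. The sets

$$E^\pm=\{y\pm t\alpha:\ y\in\Delta',\ 2qs\le t\le4qs\}$$

lie in the unit ball and in $S(\ell_B,s)$, and each has volume at least $cs$.

Each $\ell_j$ with $j\notin B$ has one sign on $E^+\cup E^-$. Each $\ell_j$ with $j\in B$ is positive on $E^+$ and negative on $E^-$. So $h$ agrees on $E^\pm$ with polynomials $P^\pm$ such that $P^+-P^-=\pi_B$. One of them has maximum modulus at least $M_B/2$ on the slab, and (4) proves the first claim.

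Outside the slabs $S(\ell_A,w_A)$ of the roots, $h=P+\sum_{\rm roots}\pi_A1(\ell_A>0)$. Some sign pattern occupies a fixed fraction of the unit ball outside these slabs. Let $P_0$ be the corresponding polynomial, take $M_0=\sup_{\mathcal X}|P_0|$, and apply (4). ∎

**Lemma 3.** *For every $x\in\mathcal X$,*

$$|h(x)|\le C\Big\{M_0+\sum_{\rm roots}M_A+\sum_{A\ \rm large}1(|\ell_A(x)|\le2w_A)\max_{B\ \text{child of}\ A}M_B\Big\}.\tag{7}$$

*Proof.* We first show that $|v_B|\le CM_B$ for a small cluster $B$. Fix $x\in S(\ell_B,s)$, where $s=s_B$, and let $\alpha$ be the normal of $\ell_B$. For $j\in B$ write $\ell_j(x+t\alpha)=a_j(u_j+t)$. Then $1/2\le a_j\le1$ and $|u_j|\le4s$.

By (4), applied to the convex set $\{y:|y|\le R+1,\ |\ell_B(y)|\le2s\}$, the polynomial $\pi_B(x+t\alpha)=\sum_Bc_ja_j^p(u_j+t)^p$ is bounded by $CM_B$ for $|t|\le s$. Its coefficients therefore satisfy

$$\Big|\sum_{j\in B}c_ja_j^pu_j^k\Big|\le CM_Bs^{k-p},\qquad 0\le k\le p.$$

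Interpolate $u_+^p$ at the distinct values of the $u_j$. There are at most $p+1$ of them, so the interpolant has the form $\sum_{k\le p}g_ku^k$. On $[-4s,4s]$, divided differences of $u_+^p$ of order $k\le p$ are bounded by $Cs^{p-k}$. Newton's formula gives $|g_k|\le Cs^{p-k}$. Hence

$$|h_B(x)|=\Big|\sum_{k\le p}g_k\sum_{j\in B}c_ja_j^pu_j^k\Big|\le CM_B ,$$

and so $|v_B|\le CM_B$ on $\mathcal X$.

Now $h=P+\sum_{\rm roots}\{\pi_A1(\ell_A>0)+v_A\}$. Whenever $A$ is large, expand further:

$$v_A=\sum_{B\ \text{child of}\ A}\big[v_B+\pi_B\{1(\ell_B>0)-1(\ell_A>0)\}\big].$$

The two indicators differ only where $|\ell_A|\le w_A$ and $|\ell_B|\le w_A$. There $|\pi_B|\le CM_B$, by Lemma 1 and (4). For a small child, $v_B$ is bounded by $CM_B$ and supported in $S(\ell_A,2w_A)$. Repeating the expansion for the large children proves (7). ∎

Lemma 2 gives $M_0\le C\|h\|$ and $M_B\le Cs_B^{-1/2}\|h\|$. Hence every function of the form (3) satisfies

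$$|h(x)|\le C_1\|h\|\Big\{1+\sum_{A\ \rm large}w_A^{-1/2}1(|\ell_A(x)|\le2w_A)\Big\},\qquad x\in\mathcal X.\tag{8}$$

The widths in (8) depend on $h$. When $2r=p+2$, a single width serves a whole ball of functions.

**Lemma 4.** *Let $2r=p+2$. Fix $\xi>0$ and $F=\sum_{j=1}^rc_j(\ell_j)_+^p$, and let $\ell$ be one of the $\ell_j$. Let $\mathcal V$ be the set of differences $G-F$, where $G$ is any sum of the same form and $\|G-F\|\le\xi$. Then there is $t\in(0,1]$ such that*

$$|v(x)|\le C\xi\{1+t^{-1/2}1(|\ell(x)|\le t)\}\qquad\text{for all }v\in\mathcal V,\ x\in\mathcal X.$$

*Proof.* Put $L=2C_1\xi$. A member of $\mathcal V$ involves at most $p+2$ hyperplanes. So does the difference of two members, because $F$ cancels. By (8), each such function is bounded by

$$L\{1+w^{-1/2}1(|\ell'|\le2w)\}.\tag{9}$$

The second term is present only if its hyperplanes are distinct and together form a cluster. In that case $w$ is their diameter and $\ell'$ is any one of them.

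If $|v|\le2L$ on $\mathcal X$ for all $v\in\mathcal V$, we are done. Otherwise let

$$t=\sup\{|\ell(x)|:\ x\in\mathcal X,\ v\in\mathcal V,\ |v(x)|>2L\}.$$

Continuity gives $t>0$, and (9) gives $t\le1$. Choose $v_1=G_1-F$ and $x^*$ with $|v_1(x^*)|>2L$ and $|\ell(x^*)|>t/2$. By (9), the width of $v_1$ exceeds $t/4$, so $|v_1|\le3Lt^{-1/2}$ on $\mathcal X$.

Suppose that some $v_2=G_2-F\in\mathcal V$ has $\sup_{\mathcal X}|v_2|>8Lt^{-1/2}$. Then both $|v_2|$ and $|v_1-v_2|$ exceed $5Lt^{-1/2}$ somewhere. By (9), both have widths below $t/16$.

Let $\ell'$ be a hyperplane of $G_2$. It belongs to both functions and lies within $t/16$ of $\ell$, so $|\ell'(x^*)|>t/8$. Now (9) gives $|v_2(x^*)|\le L$ and $|(v_1-v_2)(x^*)|\le L$. This contradicts $|v_1(x^*)|>2L$.

Thus every $v\in\mathcal V$ is bounded by $8Lt^{-1/2}$, and by $2L$ where $|\ell|>t$. ∎

**(iii) Transfer to the sample.** Let $\mathcal L$ be the set of true hyperplanes. Let $\mathcal C$ be the VC class of sets $\{|h|\ge y\}$, with $h$ as in (3). Fix a constant $c_2>0$ that is small relative to the constants in Lemmas 1 and 2.

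Call $t\in\{1,1/2,1/4,\dots\}$ *good* if, for each slab $S=S(\ell,t)$ with $\ell\in\mathcal L$,

- $\mu_n(S)\le2\mu(S)$, and
- $\mu_n(E\cap S)\ge c_2t/4$ for every $E\in\mathcal C$ with $\mu(E\cap S)\ge c_2t$.

The number of observations in $S$ is within a factor two of $n\mu(S)$, except with probability $2e^{-cnt}$. Given this number, apply the Vapnik–Chervonenkis inequality to the conditional law on $S$, under which the relevant sets have probability at least $c$. This shows that

$$\Pr(t\text{ is not good})\le Ce^{-cnt}.\tag{10}$$

Let $\Omega$ be the event on which the following three statements hold. The value $t=1$ is good. Every $E\in\mathcal C$ with $\mu(E)\ge c_2$ has $\mu_n(E)\ge c_2/2$. For all $h$ of the form (3) and all $\beta$,

$$|\beta|+\|h\|_n\le C\|h+\beta^{\mathsf T}z\|_n.\tag{11}$$

We claim that $\Pr(\Omega^c)\le Ce^{-cn}$. Only (11) needs an argument. Put $u=z-E(z\mid x)$ and $g=h+\beta^{\mathsf T}E(z\mid x)$. For a small $c_0>0$, except with probability $Ce^{-cn}$,

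$$n^{-1}\sum_iu_iu_i^{\mathsf T}\ge2c_0^2\mathbf I,\qquad \Big|n^{-1}\sum_iu_ig(x_i)\Big|\le c_0\|g\|_n\quad\text{for all such }g.$$

The first bound is Hoeffding's inequality. The second is (5), applied to each coordinate given the $x_i$, with $\xi=1$, $\Lambda=\sqrt n$ and $y=c\sqrt n$. Together they give

$$\|g+\beta^{\mathsf T}u\|_n^2\ge\|g\|_n^2-2c_0|\beta|\|g\|_n+2c_0^2|\beta|^2\ge c_0^2|\beta|^2.$$

Since $z$ is bounded, (11) follows.

On $\Omega$, let $t_*$ be the smallest dyadic $t\ge1/n$ such that all dyadic numbers in $[t,1]$ are good. Put

$$T=\{i:|\ell(x_i)|\le t_*\text{ for some }\ell\in\mathcal L\}.$$

Then $|T|\le Cnt_*$. Outside $\Omega$, put $T=\{1,\dots,n\}$. If $t_*\ge2/n$, then $t_*/2$ is not good. So (10) gives

$$E|T|^2\le C.\tag{12}$$

**Lemma 5.** *Let $r\le p+1$ and $\xi>0$. On $\Omega$ there is a family $\mathcal E$ of functions $\Lambda$, determined by $\theta_0$, $\xi$ and the design, with $\|\Lambda\|_n\le C\xi$ and $\log(2|\mathcal E|)\le C\gamma_n$. Whenever $\|m_\theta-m_{\theta_0}\|_n\le\xi$, some $\Lambda\in\mathcal E$ satisfies $|h(x_i)|\le\Lambda(x_i)$ for all $i\notin T$.*

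*Proof.* By Lemma 2 and the definition of $\Omega$, for any $r$,

$$M_0+\sum_{\rm roots}M_A\le C\|h\|_n\le C\|H\|_n.\tag{13}$$

A large cluster $A$ has at most $r\le p+1$ fitted hyperplanes, so we can choose $\ell_A\in\mathcal L$. If $2w_A\le t_*$, its term in (7) vanishes at every $x_i$ with $i\notin T$.

If $2w_A>t_*$, let $t$ be the smallest dyadic number with $t\ge2w_A$. This $t$ is good. For a child $B$, the set supplied by Lemma 2 lies in $S(\ell_A,t)$ and has probability at least $c_2t$. Therefore

$$M_B\le Cw_A^{-1/2}\xi.\tag{14}$$

By (7), $|h|$ is dominated outside $T$ by a function

$$\Lambda=C\xi\Big\{1+\sum_kt_k^{-1/2}1(|\ell_k|\le t_k)\Big\},\tag{15}$$

with at most $N$ terms, where $\ell_k\in\mathcal L$ and $t_k\in[t_*,1]$ is dyadic. Each $t_k$ is good, so $\|\Lambda\|_n\le C\xi$. There are at most $(C\log n)^N$ such functions. This settles the case $2r>p+2$.

If $2r<p+2$, there are no large clusters, and the single function $\Lambda=C\xi$ suffices.

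Finally, let $2r=p+2$. A large cluster $A$ is then a root with exactly one hyperplane from each of the $2r$ indices. In particular, it contains one of the $K$ hyperplanes $\ell$ of the first true index. Orient $A$ along $\ell$. Then $h_A=G-F_\ell$, where $G$ has $r$ terms and $F_\ell$ consists of the $r$ true knot terms whose hyperplanes lie within $q\rho$ of $\ell$. The function $F_\ell$ does not depend on $\theta$.

The proof of Lemma 3 and (13) bound $h-\sum_{A\ \rm large}h_A$ by $C\xi$. If $2w_A\le t_*$, they also bound $h_A$ by $C\xi$ outside $T$. If $2w_A>t_*$, then together with (14) they give

$$|h_A|\le C\xi\{1+w_A^{-1/2}1(|\ell|\le2w_A)\},$$

so $\|h_A\|\le C\xi$. Lemma 4 now supplies a bound on $h_A$ whose width depends only on $\ell$, $\theta_0$ and $\xi$. Round these widths up to dyadic numbers and discard those below $t_*$. We obtain one function of the form (15) that serves every $\theta$. ∎

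**(iv) The risk.** Let

$$Z(\xi)=\sup\Big\{n^{-1}\sum_i\epsilon_iH(x_i,z_i):\ H=m_\theta-m_{\theta_0},\ \|H\|_n\le\xi\Big\}.$$

We claim that

$$EZ(\xi)^4\le C(\xi^2\gamma_n/n)^2.\tag{16}$$

For $r\ge p+2$, this is (5) with $\Lambda=\sqrt n\,\xi$.

For $r\le p+1$, split the sum. The part over $T$ is at most $\xi n^{-1/2}(\sum_T\epsilon_i^2)^{1/2}$, whose fourth moment is at most $C\xi^4/n^2$ by (12). The remaining part is empty outside $\Omega$. On $\Omega$, (11) bounds its linear term by $C\xi|n^{-1}\sum_{i\notin T}\epsilon_iz_i|$, which satisfies the same moment bound. For the term in $h$, apply (5) to each $\Lambda\in\mathcal E$ and take a union bound. This proves (16).

Write $\hat H=m_{\hat\theta}-m_{\theta_0}$. From (2),

$$\|\hat H\|_n^2\le\frac2n\sum_i\epsilon_i\hat H(x_i,z_i)+\lambda_n(\delta_0^{\mathsf T}\mathbf D\delta_0-\hat\delta^{\mathsf T}\mathbf D\hat\delta)+\frac1n.\tag{17}$$

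Let $\xi_0^2=2\gamma_n/n+2\lambda_n\delta_0^{\mathsf T}\mathbf D\delta_0$ and $\xi_k=2^k\xi_0$. If $\xi_k<\|\hat H\|_n\le2\xi_k$, then (17) gives $Z(2\xi_k)\ge\xi_k^2/4$. By (16), this has probability at most $C16^{-k}$. Hence

$$E\|\hat H\|_n^2\le\xi_0^2+C\sum_{k\ge0}4^{k+1}16^{-k}\xi_0^2\le C\xi_0^2,$$

which is (a).

### (2) Proof of the lower bound.

Let $\kappa=\kappa_1$, and let $x^{(1)},x^{(2)}$ be the first two coordinates of $x$. Define

$$\ell_t(x)=x^{(1)}\cos t+x^{(2)}\sin t-\kappa,\qquad\psi_t=(\ell_t)_+^p.$$

Any combination of at most $r$ functions $\psi_t$ with coefficients in $[-b,b]$ is a mean function from $\Theta_b$.

If $r\le p/2+1$, apply the two-point bound to the means $0$ and $n^{-1/2}\psi_0$. Since $\|\psi_0\|_n\to\|\psi_0\|>0$, the risk is at least $c/n$. For the other two ranges, we construct functions concentrated on thin slabs.

Let $U$ be the set of points with

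$$(x^{(1)},x^{(2)})=\kappa(\cos u,\sin u)+y(-\sin u,\cos u),\qquad0\le u\le u_0,\quad\omega/2\le y\le\omega,$$

and with remaining coordinates of norm at most $\omega$. This set lies in the unit ball. On it,

$$\ell_t(x)=y\sin(t-u)-\kappa\{1-\cos(t-u)\}.$$

Fix $u_0\le1$ so small that, for $t\in[0,u_0]$, this has the sign of $t-u$ and modulus at least $c|t-u|$. The parametrization is then injective, and its Jacobian has modulus $y$.

Take an interval $[a,a+s]\subset[0,u_0]$ and $p+1$ nodes in $[a,a+s/4]$, no value occurring more than twice. Let $I_x$ be the Hermite interpolant of $t\mapsto\psi_t(x)$ at these nodes. It is defined for almost every $x$. Put

$$\varphi(x)=s^{-p-1/2}\{\psi_{a+s}(x)-I_x(a+s)\}.$$

This function has three properties.

(A) If $\ell_t(x)\ne0$ for all $t\in[a,a+s]$, then $|\varphi(x)|\le Cs^{1/2}$. Indeed, $\psi_t(x)$ is then smooth in $t$ with bounded derivatives, so the interpolation remainder is $O(s^{p+1})$. This applies outside $S(\ell_a,Rs)$, and at points of $U$ with $u\notin[a,a+s]$.

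(B) We have $\|\varphi\|\le C$. On $S(\ell_a,Rs)$, divided differences of $t\mapsto\psi_t(x)$ of order $k\le p$ are $O(s^{p-k})$. Newton's formula gives $|\varphi|\le Cs^{-1/2}$ there, and (A) covers the other points.

(C) We have $\varphi\ge cs^{-1/2}$ on $\{x\in U:a+s/3\le u\le a+2s/3\}$, a set of probability at least $cs$. On this set $\psi_t(x)$ vanishes near every node, so $I_x=0$.

Put $\tau=n^{-1/\{16(p+1)\}}$. In each range we choose such functions $\varphi_1,\dots,\varphi_J$ and set $\zeta^2=c_3(\log J)/n$, with $c_3$ small. We then find means $m_*,m_1,\dots,m_J$ from $\Theta_b$ satisfying

$$\sum_{k=1}^J\|m_k-m_*-\zeta\varphi_k\|^2=o(\zeta^2).\tag{18}$$

*The range $r\ge p+2$.* Take $s=\tau$ and $a=k\tau$ for $k\le J=\lfloor u_0/\tau\rfloor-1$. Use $p+1$ distinct, equally spaced nodes spanning $[a,a+s/4]$. Then $\zeta\varphi_k$ is a combination of $p+2$ functions $\psi_t$, with coefficients $O(\zeta\tau^{-p-1/2})=o(1)$. Take $m_*=0$ and $m_k=\zeta\varphi_k$. Here $\log J\asymp\log n$.

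*The range $p/2+1<r\le p+1$.* Take $a=0$, and use as nodes the first $p+1$ terms of $0,0,\tau,\tau,2\tau,2\tau,\dots$. Their distinct values are $t_1,\dots,t_\nu$, where $\nu=\lceil(p+1)/2\rceil\le r-1$. Let $s_k=4^kp\tau$, and let $J$ be the largest integer with $s_J\le\tau^{1/2}$. Then $J\asymp\log n$.

Writing $\dot\psi_t=\partial\psi_t/\partial t$, we have

$$\zeta\varphi_k=A_0\psi_{s_k}+\sum_{j=1}^\nu(A_j\psi_{t_j}+A_j'\dot\psi_{t_j}).$$

The Hermite basis polynomials are $O(\tau^{-p})$ on $[0,1]$, so all these coefficients are $O(\zeta\tau^{-2p-1/2})=O(\zeta n^{1/8})$. We realize the derivative terms by slightly rotating indices that are already present. Put $e_j=A_j'/(b/2+A_j)$ and

$$m_*=\frac b2\sum_{j=1}^\nu\psi_{t_j},\qquad m_k=A_0\psi_{s_k}+\sum_{j=1}^\nu\Big(\frac b2+A_j\Big)\psi_{t_j+e_j}.$$

These use at most $r$ indices and belong to $\Theta_b$ for large $n$. Almost everywhere on $\mathcal X$,

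$$|\psi_{t+e}-\psi_t-e\dot\psi_t|\le Ce^2+C|e|\,1(|\ell_t|\le R|e|).$$

So the left side of (18) is at most $CJ(\zeta n^{1/8})^3=o(\zeta^2)$, as required.

*Conclusion in both ranges.* Let $U_k$ be the set in (C) for $\varphi_k$, and let $s_k\ge\tau$ be the value of $s$ used for $\varphi_k$. For $l<k$ and large $n$, (A) and (C) give $|\varphi_k-\varphi_l|\ge cs_k^{-1/2}$ on $U_k$. By the binomial tail bound, $\mu_n(U_k)\ge cs_k$ for all $k$, with probability tending to one.

Combine this with (B), (18) and Markov's inequality. With probability at least $1/2$, the design satisfies

$$\min_{k\ne l}\|m_k-m_l\|_n\ge c\zeta,\qquad\frac1J\sum_k\|m_k-m_*\|_n^2\le C\zeta^2,$$

where $c$ and $C$ do not depend on $c_3$.

Given such a design, the average Kullback–Leibler divergence from the laws under the $m_k$ to the law under $m_*$ is at most $Cn\zeta^2/(2\sigma^2)$. This is at most $(\log J)/4$ if $c_3$ is small. By Fano's inequality, every rule for identifying $k$ has average error probability at least $3/4-\log2/\log J\ge1/2$. The average risk of any estimator is therefore at least $c\zeta^2\asymp\gamma_n/n$. This proves (b). ∎

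## 4. Proof of Theorem 2

Constants may now depend on $\theta_0$. Choose $\rho$ in Section 3 so that also $10\rho<|\alpha_{0j}\pm\alpha_{0k}|$ for all $j\ne k$. Apply the cluster construction to $\hat H=m_{\hat\theta}-m_{\theta_0}$. By Theorem 1, $\|\hat H\|_n\to0$ in probability. The statements below hold with probability tending to one.

For each true index, choose a hyperplane with nonzero coefficient. Its root $A$ contains no other true hyperplane. If it contained no fitted hyperplane either, then $M_A\ge c$, contrary to (13). So each true direction is within $\rho/4$ of a fitted direction, up to sign.

By the choice of $\rho$, this matches the $r$ true directions bijectively with the $r$ fitted ones. The fitted directions are then more than $9\rho$ apart, up to sign. Each root consequently contains at most one true and at most one fitted hyperplane. There are no large clusters, so (7), (11) and (13) give $\max_i|\hat H(x_i,z_i)|\le C\|\hat H\|_n$. Applying (5) to the normalized functions, with constant $\Lambda$, gives

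$$n^{-1}\sum_i\epsilon_i\hat H(x_i,z_i)=O_p(n^{-1/2})\|\hat H\|_n.\tag{19}$$

For each root write $\pi_A=\hat a\hat\ell^{\,p}-a\ell^p$, reading a missing term as zero. Let $\hat\alpha$ and $\alpha$ be the normals. By (13), the coefficients of $\pi_A$ are $O(\|\hat H\|_n)$. In particular, its leading part satisfies

$$\sup_{|y|=1}|\hat a(\hat\alpha^{\mathsf T}y)^p-a(\alpha^{\mathsf T}y)^p|\le C\|\hat H\|_n.\tag{20}$$

Hence $\big||\hat a|-|a|\big|\le C\|\hat H\|_n$. Summing $a^2-\hat a^2\le2|a|(|a|-|\hat a|)$ over the roots shows that the penalty term in (17) is at most $C\lambda_n\|\hat H\|_n$. Together with (19), this gives

$$\|\hat H\|_n^2\le O_p(n^{-1/2})\|\hat H\|_n+n^{-1}.$$

So $\|\hat H\|_n=O_p(n^{-1/2})$, and (11) gives the same rate for $\hat\beta$.

Finally, take a root with $a\ne0$. Differentiate the homogeneous polynomial in (20) $p-1$ times along $\alpha$, and once along a unit vector $y$ orthogonal to $\alpha$. This gives

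$$|\hat a|\,|\hat\alpha^{\mathsf T}\alpha|^{p-1}|\hat\alpha^{\mathsf T}y|\le C\|\hat H\|_n.$$

Since $|\hat a|\ge|a|/2$ and $\hat\alpha^{\mathsf T}\alpha\ge1/2$, we obtain $|\hat\alpha-\alpha|\le C\|\hat H\|_n=O_p(n^{-1/2})$. Every true index has such a root, which completes the proof. ∎
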